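# Asymptotic Convexity under Gaussian Smoothing: Exact Criteria for Nondegenerate, Exponentially Decaying and Semialgebraic Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function is asymptotically convex if, on each fixed ball, all of its sufficiently strong Gaussian smoothings are convex. Mobahi proved that decay of order $\|x\|^{-n-3}$ and a negative integral are sufficient for this property. That test gives no answer when the integral is zero or the function does not decay.

We give derivative-free conditions that are both necessary and sufficient. The basic one applies to functions of polynomial growth that are nondegenerate, meaning that the inverse of the smoothed Hessian at the origin grows at most like a power of the bandwidth. It involves finitely many Gaussian-weighted moments. From it we obtain complete characterizations for two classes: rapidly decaying functions with at least one nonzero moment, and continuous semialgebraic functions. In particular, asymptotic convexity of a densely encoded rational polynomial is decidable in polynomial time.

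For nondegenerate asymptotically convex functions we also determine when the asymptotic minimizer exists. Finally, we show that the power bound in the basic criterion cannot be replaced by any superpolynomial bound.

# 1 INTRODUCTION

Optimization by continuation replaces an objective $f$ by its convolution $g(\cdot;\sigma)$ with a wide Gaussian, and then tracks a minimizer while the bandwidth $\sigma$ decreases. The starting problem is easy when $g(\cdot;\sigma)$ is convex on the region of interest. This paper asks which objectives have that property for large $\sigma$.

## 1.1 Smoothing

The closest earlier work is Mobahi's dissertation [1], whose definition of asymptotic convexity we use. Its Corollary 9 states that a continuous $f$ with $f=O(\|x\|^{-n-3})$ and $\int f<0$ is asymptotically strictly convex. Its Corollary 13 identifies the limiting stationary point as the center of mass, under one more order of decay. Compactly supported functions of one sign had been treated in scale-space theory [2] and in the study of hot spots [3]. For such data, eventual log-concavity and related properties are also known [4, 5]. All of these results rely on a nonzero integral, which makes $g$ resemble a single Gaussian.

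When the integral vanishes, $g$ can be expanded in derivatives of the Gaussian [6]. Chung [7] and Ishii [8] used such expansions to locate zeros of solutions of the heat equation, mainly in one dimension. In higher dimensions the leading term does not determine convexity on a fixed ball, as the proof of Proposition 11(a) shows. Sufficient conditions for convexity are also known for other smoothings, such as box averages of quartic polynomials [9] and Gaussian smoothing of the density $e^{-f/\lambda}$ [10].

## 1.2 Contributions

We first prove a rigidity property. A nondegenerate function of polynomial growth can become convex on every ball only if its smoothed Hessian becomes constant on every ball, relative to its own size in each direction. This gives a necessary and sufficient test at a single point (Corollary 4). The sign test of [1] is its lowest-order case. Extending that case to all integrable functions is routine. What is new is the treatment of the remaining cases, in which the Hessian may be arbitrarily ill-conditioned.

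We then remove the nondegeneracy assumption for two classes. Theorem 5 covers rapidly decaying functions with a nonzero moment, and hence every nonzero function with compact support or exponential decay. Theorem 7 covers continuous semialgebraic functions. For densely encoded rational polynomials the test runs in polynomial time (Corollary 8), whereas deciding ordinary convexity is NP-hard already in degree four [11].

Theorem 9 extends the center of mass formula to an exact criterion for nondegenerate asymptotically convex functions. Section 2.5 shows that the asymptotic minimizer may fail to exist, and that the hypotheses of the test are sharp.

# 2 ASYMPTOTIC ANALYSIS

We first state the results with brief sketches. Complete proofs are in Section 2.6.

## 2.1 Assumptions and Notations

Throughout, $f:\mathbb R^n\to\mathbb R$ is locally integrable and has **growth order** $p\ge -n$, in the sense that
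$$\int_{B(0,r)}|f|=O(r^{n+p})\qquad(r\to\infty).$$
Integrable functions have growth order $-n$. Polynomials of degree $D$ have growth order $D$. We write
$$k(x;\sigma^2)\triangleq(2\pi\sigma^2)^{-n/2}e^{-\|x\|^2/2\sigma^2},\qquad g(\cdot;\sigma)\triangleq f\star k(\cdot;\sigma^2),\qquad H\triangleq\nabla^2g .$$
As a function of $t=\sigma^2$, $g$ solves $\partial_tg=\frac12\Delta g$. It is real analytic in $x$.

For $\|x\|\le\sigma$ we have $|\partial^\alpha k(x-y;\sigma^2)|\le C_\alpha\sigma^{-n-|\alpha|}e^{-\|y\|^2/4\sigma^2}$. Summing over shells of width $\sigma$ gives
$$|\partial^\alpha g(x;\sigma)|\le C_\alpha\,\sigma^{p-|\alpha|}\qquad(\sigma\ge1,\ \|x\|\le\sigma).\tag{2.1}$$
Matrix norms are operator norms. Limits are taken as $\sigma\to\infty$ unless stated otherwise.

## 2.2 Definitions

**Definition.** Following [1], $f$ is **asymptotically convex** if for each $M>0$ there is $\sigma_M^*$ such that $H(x;\sigma)\succeq0$ whenever $\|x\|\le M$ and $\sigma\ge\sigma^*_M$. It is **asymptotically strictly convex** if the same holds with $H\succ0$. In the latter case, $x^*$ is the **asymptotic minimizer** if, for all large $\sigma$, $g(\cdot;\sigma)$ has a stationary point $x_\sigma$, and $x_\sigma\to x^*$.

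**Definition.** Let $\mathrm{He}_\alpha$ denote the probabilists' Hermite polynomials in $n$ variables. The **Hermite moments** of $f$ are
$$c_\alpha(\sigma)\triangleq\int f(y)\,\mathrm{He}_\alpha(y/\sigma)\,k(y;\sigma^2)\,dy .$$
We arrange them in symmetric matrices $A_\beta\triangleq(c_{\beta+e_i+e_j})_{i,j=1}^n$, and put $A\triangleq A_0$.

These integrals use only the values of $f$. Differentiating the kernel shows that
$$c_\alpha=\sigma^{|\alpha|}\partial^\alpha g(0;\sigma),\qquad A_\beta=\sigma^{|\beta|+2}\,\partial^\beta H(0;\sigma)=O(\sigma^p).$$

**Definition.** The function $f$ is **nondegenerate, with gap** $d\ge0$, if $A(\sigma)$ is invertible for large $\sigma$ and
$$\|A(\sigma)^{-1}\|=O(\sigma^{d-p}).\tag{2.2}$$
By Cramer's rule, such a $d$ exists exactly when $|\det A(\sigma)|\ge\sigma^{-N}$ for some $N$ and all large $\sigma$.

**Definition.** The function $f$ **passes the Hermite test** if $A(\sigma)\succ0$ for large $\sigma$ and, for every multi-index $\beta\neq0$,
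$$\operatorname{tr}\big((A^{-1}A_\beta)^2\big)=o(\sigma^{2|\beta|}).\tag{2.3}$$

Condition (2.3) says that the symmetric matrix $B_\beta\triangleq\sigma^{-|\beta|}A^{-1/2}A_\beta A^{-1/2}$ tends to zero. Under (2.2) we have $B_\beta=O(\sigma^{d-|\beta|})$, so **only the finitely many $\beta$ with $|\beta|\le d$ need checking**.

## 2.3 Basic Properties

Call $v\ne0$ an **affine direction** of $f$ if the distribution $\partial_vf$ is a constant. Such directions can be removed without affecting asymptotic convexity.

**Proposition 1 (Affine Directions).** *Let $\Pi$ be the orthogonal projection onto the span of the affine directions of $f$. Then $f+\frac12\|\Pi x\|^2$ has no affine direction, and it is asymptotically convex if and only if $f$ is. An asymptotically convex function with no affine direction is asymptotically strictly convex.*

*Proof Sketch.* Apply the strong minimum principle to $v^THv$. □

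The parabolic Harnack inequality compares values at different times. We need an estimate at a single time, which is available for solutions that are close to polynomials.

**Lemma 2 (Nonnegative Solutions Close to Polynomials).** *Let $K\ge0$ be an integer and $\mathcal C=\{\|x\|\le1\}\times[-1,0]$. Let $w$ be smooth and nonnegative on $\mathcal C$, with $\partial_sw=\frac12\Delta w$. Then*
$$\max_{|\beta|\le K}|\partial_x^\beta w(0,0)|\le C_{n,K}\Big(w(0,0)+\max_{K<|\beta|\le K+2}\ \sup_{\mathcal C}|\partial_x^\beta w|\Big).$$

*Proof Sketch.* Approximate $w$ by a polynomial solution and use compactness in finite dimensions. □

## 2.4 Derivative-Free Results

### 2.4.1 Asymptotic Convexity without Decay

**Main Result (Corollary 4).** A nondegenerate function of polynomial growth is asymptotically convex if and only if it passes the Hermite test.

**Example.** Let $f$ be integrable with $\int f\ne0$. Dominated convergence gives $(2\pi\sigma^2)^{n/2}A\to-(\int f)I$. Hence $d=0$, and the test reduces to the condition $\int f<0$ of [1].

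**Example.** Let $f(x)=\|x\|^p\big(F(x/\|x\|)+o(1)\big)$ at infinity, with $p>-n$ and $F$ continuous. In polar coordinates, $\sigma^{-p}A$ tends to a positive multiple of
$$\int_{S^{n-1}}\big((n+p)uu^T-I\big)F(u)\,du .$$
If this matrix is invertible, then $f$ is asymptotically convex exactly when the matrix is positive definite.

The main result comes from a two-sided estimate for the radius of convexity.

**Theorem 3 (Radius of Convexity).** *Let $f$ be nondegenerate with gap $d$, and suppose $A\succ0$ for large $\sigma$. Fix an integer $K\ge\lfloor d\rfloor$, and put*
$$\theta\triangleq1-\frac d{K+1},\qquad\delta(\sigma)\triangleq\sigma^{-\theta}+\sum_{1\le|\beta|\le K}\|B_\beta(\sigma)\|^{1/|\beta|}.$$
*There is a constant $C$ such that the following hold for all large $\sigma$.*

*(a) If $\|x\|\delta(\sigma)\le1$, then*
$$\big\|H(0;\sigma)^{-1/2}H(x;\sigma)H(0;\sigma)^{-1/2}-I\big\|\le C\|x\|\delta(\sigma).$$

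*(b) If $0<M\le\sigma^\theta/2$, and $H(x;\tau)\succeq0$ whenever $\|x\|\le M$ and $\sigma^2-M^2\le\tau^2\le\sigma^2$, then $M\delta(\sigma)\le C$.*

*Proof Sketch.* Part (a) is Taylor's formula. For (b), apply Lemma 2 to $v^THv$, for every $v$ with $v^TH(0;\sigma)v=1$. □

For $d=K=0$, part (a) gives $\sigma_M^*=O(M)$. This is the order obtained in [1], although we do not track the constant.

**Corollary 4 (Characterization of Asymptotic Convexity).** *Let $f$ have growth order $p$ and be nondegenerate with gap $d$. The following are equivalent.*

*(a) $f$ is asymptotically convex.*

*(b) $f$ is asymptotically strictly convex.*

*(c) $A\succ0$ for large $\sigma$, and (2.3) holds for $1\le|\beta|\le d$.*

*(d) $H(0;\sigma)\succ0$ for large $\sigma$ and, uniformly on each fixed ball,*
$$(1-o(1))H(0;\sigma)\preceq H(x;\sigma)\preceq(1+o(1))H(0;\sigma).$$

*Proof Sketch.* Let $M\to\infty$ in Theorem 3(b), and then use Theorem 3(a). □

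### 2.4.2 Asymptotic Convexity for Functions with Rapid Decay

Say that $f$ **decays rapidly** if $\int(1+\|y\|)^j|f(y)|\,dy<\infty$ for every $j$. For such $f$, define polynomials $P_j$ and a formal power series $\mathbf H$ by
$$P_j(x)\triangleq\int\|x-y\|^{2j}f(y)\,dy,\qquad\mathbf H(x,\varepsilon)\triangleq\sum_{j\ge0}\frac{(-\varepsilon)^j}{j!}\nabla^2P_j(x).$$
Each $P_j$ is determined by finitely many ordinary moments $\int y^\alpha f$.

**Theorem 5 (Moment Criterion).** *Suppose $f$ decays rapidly and has at least one nonzero moment. The following are equivalent.*

*(a) $f$ is asymptotically convex.*

*(b) $f$ is asymptotically strictly convex.*

*(c) Each of the $n$ leading principal minors of $\mathbf H$ is a nonzero series in $\varepsilon$ whose lowest nonzero coefficient is a positive constant, independent of $x$.*

*Proof Sketch.* If $f$ is asymptotically convex and $\det\mathbf H=0$, then $\mathbf H$ has a constant null vector. That forces all moments to vanish. Hence $\det\mathbf H\ne0$, and Corollary 4 applies. □

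If $f\neq0$ and $\int e^{c\|y\|}|f|<\infty$ for some $c>0$, then the Fourier transform of $f$ is real analytic, so some moment is nonzero. Theorem 5 therefore covers all such functions. When (c) holds, finitely many moments certify it.

**Corollary 6 (First Nonconstant Polynomial).** *Under the assumptions of Theorem 5, there is a least $j$ for which $P_j$ is not constant.*

*(a) If $f$ is asymptotically convex, then $(-1)^jP_j$ is convex and has degree exactly two.*

*(b) If $(-1)^jP_j$ is a strictly convex quadratic, then $f$ is asymptotically strictly convex, and its asymptotic minimizer is the minimizer of that quadratic.*

*Proof Sketch.* The Laplacian of $P_j$ is a multiple of $P_{j-1}$, and a convex polynomial with constant Laplacian has degree at most two. □

**Example.** The case $j=1$ gives the center of mass. Now let $\int f=0$. If $\int yf\ne0$, then $f$ is not asymptotically convex. If $\int yf=0$, put $S=\int yy^Tf$. When $2S+(\operatorname{tr}S)I\succ0$, the function is asymptotically strictly convex and
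$$x^*=\big(2S+(\operatorname{tr}S)I\big)^{-1}\int\|y\|^2y\,f(y)\,dy .$$
For $n=1$, ratios of consecutive moments of this kind already appear in [8].

### 2.4.3 Asymptotic Convexity for Semialgebraic Functions

A function is semialgebraic if its graph is described by finitely many polynomial equations and inequalities. Examples are polynomials, rational functions without real poles, and finite maxima, minima and compositions of these. By Proposition 1, we lose nothing by excluding affine directions.

**Theorem 7 (Semialgebraic Criterion).** *A continuous semialgebraic function with no affine direction is asymptotically convex if and only if it passes the Hermite test. It is then nondegenerate.*

*Proof Sketch.* Each $c_\alpha$ has a convergent expansion in powers of $\sigma$ and $\log\sigma$. So $\det A$ either vanishes for all large $\sigma$ or has a power lower bound in absolute value. □

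**Corollary 8 (Polynomials).** *Let a polynomial in $n$ variables be given by the list of all its rational coefficients up to its degree $D$. Its asymptotic convexity can be decided in time polynomial in the length of this list in bits. Neither $n$ nor $D$ is fixed.*

*Proof Sketch.* The test compares degrees and leading coefficients of univariate polynomials. □

### 2.4.4 Asymptotic Minimizer

Define the Taylor polynomials
$$G_N(x;\sigma)\triangleq\sum_{|\alpha|\le N}\frac{c_\alpha(\sigma)}{\alpha!\,\sigma^{|\alpha|}}\,x^\alpha .$$

**Theorem 9 (Existence of the Asymptotic Minimizer).** *Let $f$ be asymptotically convex and nondegenerate with gap $d$.*

*(a) A point $x^*$ is the asymptotic minimizer if and only if $G_{\lfloor d\rfloor+2}(\cdot;\sigma)$ has, for large $\sigma$, stationary points converging to $x^*$.*

*(b) If $\|A\|\|A^{-1}\|$ is bounded, then $x^*$ is the asymptotic minimizer if and only if*
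$$-A(\sigma)^{-1}\int y\,f(y)\,k(y;\sigma^2)\,dy\longrightarrow x^* .$$

*Proof Sketch.* The Taylor error is negligible compared with the least eigenvalue of the Hessian. □

**Corollary 10 (Center of Mass).** *Let $f$ be integrable with $\int f<0$. The asymptotic minimizer exists if and only if the limit*
$$\lim_{\sigma\to\infty}\frac{\int y\,f(y)\,e^{-\|y\|^2/2\sigma^2}dy}{\int f(y)\,dy}$$
*exists in $\mathbb R^n$, and the two are then equal.*

## 2.5 The Function Space beyond the Sign Test

In the setting of [1], a bandwidth proportional to $M$ suffices, and enough decay guarantees an asymptotic minimizer. Both properties can fail for other asymptotically convex functions.

**Proposition 11 (Two Examples in the Plane).** *Among products of a polynomial and a Gaussian on $\mathbb R^2$, there are asymptotically strictly convex functions of each of the following kinds.*

*(a) For any prescribed rational $\gamma>1$, the least admissible $\sigma^*_M$ has exact order $M^\gamma$.*

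*(b) For each fixed ball and all large $\sigma$, $g(\cdot;\sigma)$ has no stationary point in the ball.*

*Proof Sketch.* Combine derivatives of the Gaussian built from harmonic polynomials. □

**Theorem 12 (Sharpness of the Test).**

*(a) For each integer $d\ge1$ there is a nondegenerate function on $\mathbb R^2$ with gap $d$ that has $A\succ0$, satisfies (2.3) for $1\le|\beta|<d$, and is not asymptotically convex.*

*(b) Let $\omega:[1,\infty)\to(0,\infty)$ be such that $\sigma^N\omega(\sigma)$ is bounded for every $N$. There is a Schwartz function on $\mathbb R$ that is asymptotically strictly convex, has $A(\sigma)\ge\omega(\sigma)$ for large $\sigma$, and fails the Hermite test.*

*Proof Sketch.* For (b), we build polynomial solutions of the heat equation that are positive on wide strips but far from constant. We place small copies of them at widely separated times. □

## 2.6 Proofs

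We use the strong minimum principle in the following form. If a solution of the heat equation is nonnegative on a ball during a time interval, and vanishes at an interior point of the ball at the final time, then it vanishes on the whole cylinder.

### 2.6.1 Basic Properties

**Proof of Proposition 1.** We have $H\Pi=\Pi H=0$, and the modified function has smoothed Hessian $H+\Pi$. Hence $H\succeq0$ if and only if $H+\Pi\succeq0$. Suppose $(\nabla^2f+\Pi)v=0$ as a distribution. Applying $\Pi$ gives $\Pi v=0$. Then $(\nabla^2f)v=0$, so $v=\Pi v=0$.

Now let $f$ be asymptotically convex. Suppose $v^TH(x_0;\sigma)v=0$, where $v\neq0$, $\|x_0\|\le M$ and $\sigma>\sigma^*_{M+1}$. The strong minimum principle gives $v^TH(\cdot;\sigma)v=0$ on $B(0,M+1)$. Since $H\succeq0$ there, $H(\cdot;\sigma)v=0$ on that ball, and by analyticity everywhere. Gaussian convolution is injective on tempered distributions. Thus $\nabla\partial_vf=0$, and $v$ is an affine direction. □

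**Proof of Lemma 2.** Let $\eta$ be the maximum on the right-hand side. Let $q_0$ be the Taylor polynomial of degree $K$ of $w(\cdot,0)$ at the origin, and let
$$q(x,s)=\sum_{j\ge0}\frac{(s/2)^j}{j!}\Delta^jq_0(x).$$
This is a polynomial solution of the same heat equation.

For $|\beta|=K+1$ or $K+2$ we have $|\partial^\beta(w-q)|\le\eta$ on $\mathcal C$. For $|\beta|\le K$, the function $\partial^\beta(w-q)$ vanishes at $(0,0)$. Its first derivatives in space and time are combinations of spatial derivatives of $w-q$ of orders $|\beta|+1$ and $|\beta|+2$. Downward induction on $|\beta|$ gives $|w-q|\le C\eta$ on $\mathcal C$. In particular $q\ge-C\eta$ there.

On the finite-dimensional space of all such $q$, consider
$$\mathcal N(q)=|q(0,0)|+\sup_{\mathcal C}\max(-q,0).$$
This functional is continuous and positively homogeneous. By the strong minimum principle it vanishes only at $q=0$. It therefore dominates a positive multiple of any norm on that space. For $|\beta|\le K$ we conclude that
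$$|\partial^\beta w(0,0)|=|\partial^\beta q(0,0)|\le C\mathcal N(q)\le C'(w(0,0)+\eta).\qquad\square$$

### 2.6.2 Results without Decay

**Proof of Theorem 3.** Write $H_0=H(0;\sigma)$. Then $\|H_0^{-1}\|\le C\sigma^{2+d-p}$ and $B_\beta=H_0^{-1/2}\,\partial^\beta H(0;\sigma)\,H_0^{-1/2}$. By (2.1), for $\sigma/2\le\tau\le\sigma$ and $\|x\|\le\tau$,
$$\big\|H_0^{-1/2}\,\partial^\beta H(x;\tau)\,H_0^{-1/2}\big\|\le C_\beta\,\sigma^{d-|\beta|}.\tag{2.4}$$
We also use the identity $\sigma^d(r/\sigma)^{K+1}=(r\sigma^{-\theta})^{K+1}$.

(a) The assumption gives $\|x\|\le\sigma^\theta\le\sigma$. By Taylor's formula and (2.4), the quantity to be estimated is at most
$$\sum_{1\le|\beta|\le K}\|B_\beta\|\,\|x\|^{|\beta|}+C\big(\|x\|\sigma^{-\theta}\big)^{K+1}.$$
Each term is at most a constant times $(\|x\|\delta)^i$ for some $i\ge1$, and $\|x\|\delta\le1$.

(b) Let $e$ be a unit vector and $v=H_0^{-1/2}e$. Define
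$$w(x,s)=v^TH\big(Mx;\sqrt{\sigma^2+M^2s}\big)\,v .$$
This function satisfies the assumptions of Lemma 2, and $w(0,0)=1$. For $|\beta|=K+1$ or $K+2$, (2.4) gives
$$\sup_{\mathcal C}|\partial^\beta w|\le C\sigma^d(M/\sigma)^{K+1}\le C.$$
Lemma 2 now yields $M^{|\beta|}|e^TB_\beta e|\le C$ for $|\beta|\le K$, with $C$ independent of $e$, $M$ and $\sigma$. Since $B_\beta$ is symmetric, $M^{|\beta|}\|B_\beta\|\le C$. Together with $M\sigma^{-\theta}\le\frac12$, this bounds $M\delta$. □

**Proof of Corollary 4.** Take $K=\lfloor d\rfloor$, so that $\theta>0$. Condition (c) says that $A\succ0$ for large $\sigma$ and $\delta\to0$.

Assume (a). For large $\sigma$, the matrix $A$ is positive semidefinite and invertible, hence positive definite. For each fixed $M$, Theorem 3(b) applies for all large $\sigma$ and gives $\limsup\delta\le C/M$. Thus (c) holds. Theorem 3(a) shows that (c) implies (d). The implications (d) ⇒ (b) ⇒ (a) are immediate. □

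### 2.6.3 Results for Rapid Decay

Put $\varepsilon=1/(2\sigma^2)$ and $U(x,\varepsilon)=\int e^{-\varepsilon\|x-y\|^2}f(y)\,dy$, so that $g=(\varepsilon/\pi)^{n/2}U$. By rapid decay, $U$ is smooth on $\mathbb R^n\times[0,\infty)$. Hence $\sum_j(-\varepsilon)^jP_j/j!$ is its asymptotic expansion as $\varepsilon\to0$, uniformly on balls and together with all $x$-derivatives. In particular, $\mathbf H$ is the expansion of $\nabla^2U$.

Direct differentiation gives the first identity below, and the second follows from it:
$$\Delta P_j=2j(2j+n-2)P_{j-1},\qquad\Delta\mathbf H=-4\varepsilon^2\partial_\varepsilon\mathbf H-2n\varepsilon\mathbf H.\tag{2.5}$$

**Lemma 13 (Constant Null Vectors).** *If $f$ decays rapidly and $\mathbf Hv=0$ for some $v\in\mathbb R^n\setminus\{0\}$, then all moments of $f$ vanish.*

**Proof.** For polynomials $q(y)$, put $\Lambda(q)=\int f\,\partial_v^2q$. By assumption, $\Lambda(\|x-\cdot\|^{2j})=\partial_v^2P_j(x)=0$ for all $x$ and $j$. So $\Lambda$ annihilates every coefficient, with respect to $(x,\varepsilon)$, of the formal series
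$$e^{\varepsilon\|x\|^2}e^{-\varepsilon\|x-y\|^2}=e^{2\varepsilon x\cdot y-\varepsilon\|y\|^2}.$$
The coefficient of $x^\alpha\varepsilon^{|\alpha|}$ is $2^{|\alpha|}y^\alpha/\alpha!$. Hence $\Lambda=0$. Every polynomial has the form $\partial_v^2q$, which proves the claim. □

The next proof adapts the constant rank arguments of Caffarelli and Friedman [12] and Hamilton [13] to formal series.

**Lemma 14 (Formal Constant Rank).** *If $f$ decays rapidly and is asymptotically convex, and $\det\mathbf H=0$, then $\mathbf Hv=0$ for some $v\in\mathbb R^n\setminus\{0\}$.*

**Proof.** Order the field $\mathbb R((\varepsilon))$ of formal Laurent series by the sign of the lowest nonzero coefficient. For each fixed $x$, the matrix $\mathbf H(x,\cdot)$ is positive semidefinite over this field. Indeed, suppose $z^T\mathbf Hz<0$. The same inequality then holds for a long enough truncation of $z$. So $\nabla^2U(x,\varepsilon)$ has a negative eigenvalue for all small $\varepsilon$, which contradicts asymptotic convexity.

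Let $\mathbb F=\mathbb R(x)((\varepsilon))$, and let $\mathcal K\neq\{0\}$ be the kernel of $\mathbf H$ in $\mathbb F^n$. For $v\in\mathcal K$, differentiation of $\mathbf Hv=0$ gives
$$(\partial_i\mathbf H)v=-\mathbf H\partial_iv,\qquad v^T(\partial_i^2\mathbf H)v=2(\partial_iv)^T\mathbf H\,\partial_iv,\qquad v^T(\partial_\varepsilon\mathbf H)v=0 .$$
By (2.5), it follows that
$$\sum_i(\partial_iv)^T\mathbf H\,\partial_iv=0.$$
Evaluate this at any $x$ where none of the countably many coefficients of $v$ has a pole. Such points are dense. At each of them, positive semidefiniteness gives $\mathbf H\partial_iv=0$. So this identity holds in $\mathbb F^n$, and $\partial_i\mathcal K\subset\mathcal K$.

Consequently $(\partial_i\mathbf H)v=0$ for all $v\in\mathcal K$. Differentiating again and using $\partial_iv\in\mathcal K$ gives $(\partial_i^2\mathbf H)v=0$. Then (2.5) gives $(\partial_\varepsilon\mathbf H)v=0$, so $\partial_\varepsilon\mathcal K\subset\mathcal K$ as well.

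Choose a nonzero $v\in\mathcal K$ with as few nonzero entries as possible, and scale one of those entries to $1$. Each first derivative of $v$ lies in $\mathcal K$ and has fewer nonzero entries, so it is zero. Hence $v\in\mathbb R^n$. □

**Proof of Theorem 5.** Under (c), the leading principal minors of $\nabla^2U$ are positive on any fixed ball for small $\varepsilon$. Sylvester's criterion gives (b), and (b) implies (a).

Assume (a). Lemmas 13 and 14 show that $\det\mathbf H\neq0$. Choose $x_0$ at which the lowest nonzero coefficient of this determinant does not vanish. Then $f(\cdot+x_0)$ is nondegenerate, and Corollary 4(d) applies to it.

The least eigenvalue of $\nabla^2U(x_0,\varepsilon)$ is bounded below by a power of $\varepsilon$. Hence so is its $i$-th leading principal minor. That minor has an asymptotic power series, so it is asymptotic to $a_i\varepsilon^{m_i}$ for some $a_i>0$ and integer $m_i$.

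The inequalities in Corollary 4(d) pass to principal submatrices and to their determinants. So the $i$-th minor is asymptotic to the same $a_i\varepsilon^{m_i}$ at every $x$. This is (c). □

**Proof of Corollary 6.** By Lemma 13 there is a least $l$ for which $P_l$ is not affine. In particular $j$ exists, and $1\le j\le l$.

(a) Asymptotic convexity gives $(-1)^l\nabla^2P_l\succeq0$ everywhere. By (2.5), the trace of this matrix is a nonzero multiple of the affine function $P_{l-1}$. A nonnegative affine function is constant. The entries of a positive semidefinite matrix are bounded by its trace, so the polynomial matrix $\nabla^2P_l$ is constant. Since $P_{l-1}$ is constant, (2.5) shows that all earlier $P_i$ vanish. Hence $l=j$.

(b) Uniformly on balls, $\varepsilon^{-j}\nabla U$ and $\varepsilon^{-j}\nabla^2U$ tend to the gradient and the Hessian of $(-1)^jP_j/j!$. This gives asymptotic strict convexity. On any fixed sphere around the minimizer of the quadratic, $\nabla U$ eventually points outward. So $U$ has a stationary point inside that sphere, and it is the only one there. □

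### 2.6.4 Results for Semialgebraic Functions

We use the following published facts about globally subanalytic functions, a class that contains the semialgebraic functions.

* Suppose $F(s,y)$ is globally subanalytic and is integrable in $y$ for each $s$. Then $\int F(s,y)\,dy$ is a finite sum of finite products of globally subanalytic functions and logarithms of positive globally subanalytic functions. See [14] and [15, Theorem 1.3].
* A globally subanalytic function of one variable is given, for large $s$, by a convergent Laurent series in $s^{-1/m}$ with finite principal part, for some integer $m\ge1$. See [16].

The second fact, applied to $\max_{\|x\|\le s}|f(x)|$, also shows that a continuous semialgebraic function has polynomial growth.

**Proof of Theorem 7.** Let $\mathcal L$ be the algebra of germs at $\varepsilon=0^+$ of the form
$$\sum_{j=0}^JF_j(\varepsilon^{1/m})(\log\varepsilon)^j,$$
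with each $F_j$ meromorphic at $0$. A nonzero element of $\mathcal L$ is asymptotic to $c\,\varepsilon^a(\log\varepsilon)^j$ for some $c\ne0$. We claim that every $c_\alpha$ belongs to $\mathcal L$ as a function of $\varepsilon=1/(2\sigma^2)$.

It is enough to treat the integrals
$$\int y^\alpha f(y)e^{-\varepsilon\|y\|^2}dy=\varepsilon\int_0^\infty\varphi(s)e^{-\varepsilon s}ds,\qquad\varphi(s)\triangleq\int_{\|y\|^2\le s}y^\alpha f(y)\,dy .$$
By the two facts above, there is $R\ge1$ such that, for $s\ge R$,
$$\varphi(s)=\sum_{j=0}^J\sum_{i\ge0}\gamma_{ij}\,s^{a_i-1}(\log s)^j,\qquad\sum_{i,j}|\gamma_{ij}|R^{a_i}<\infty .$$
Here $a_i=a_0-i/m$ and $a_0$ is an integer.

The integral of $\varphi(s)e^{-\varepsilon s}$ over $[0,R]$ is an entire function of $\varepsilon$. The integral over $[R,\infty)$ equals $\sum_{i,j}\gamma_{ij}E^{(j)}(a_i)$, where
$$E(a)\triangleq\int_R^\infty s^{a-1}e^{-\varepsilon s}ds=\Gamma(a)\varepsilon^{-a}-\sum_{l\ge0}\frac{(-\varepsilon)^lR^{a+l}}{l!\,(a+l)} .$$
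The function $E$ is entire, and the last equality holds for $a\notin\{0,-1,-2,\dots\}$.

Compute $E^{(j)}(a_i)$ by Cauchy's formula on the circle $|a-a_i|=1/(2m)$. These circles stay at distance at least $1/(2m)$ from the integers. By $\Gamma(a+1)=a\Gamma(a)$, the function $\Gamma$ is bounded on their union. The two terms of $E$ therefore contribute as follows.

* The first gives, by the residue theorem, $\varepsilon^{-a_i}$ times a polynomial in $\log\varepsilon$ of degree at most $J+1$. Its coefficients are bounded uniformly in $i$.
* The second gives a power series in $\varepsilon$ whose $l$-th coefficient is $O(R^{a_i+l}/l!)$, uniformly in $i$ and $l$.

The sum over $i$ and $j$ thus converges absolutely for $\varepsilon<1/R$ and belongs to $\mathcal L$. This proves the claim.

It follows that $\det A\in\mathcal L$. Hence $f$ is nondegenerate as soon as $A\succ0$ for large $\sigma$. That positivity holds if $f$ passes the test. By Proposition 1, it also holds if $f$ is asymptotically convex. In either case Corollary 4 applies and gives the other property. □

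**Proof of Corollary 8.** We may assume $D\ge2$. The input length is at least $\binom{n+D}{D}$. This number bounds $n$, $D$, and the number of $\beta$ with $|\beta|\le D-2$. For all other $\beta$ we have $A_\beta=0$.

The affine directions are the nonzero solutions of the rational linear system $(\nabla^2f)v\equiv0$. We can therefore compute $\Pi$ and replace $f$ by $f+\frac12\|\Pi x\|^2$.

Since $g=\sum_j(\sigma^2/2)^j\Delta^jf/j!$, the entries of each $A_\beta$ are rational polynomials in $\sigma$ of degree at most $D$, computable in polynomial time. The minors and the adjugate of $A$ can then be computed in polynomial time by evaluation and interpolation.

By Theorem 7, $f$ is asymptotically convex exactly when every leading principal minor of $A$ is nonzero with positive leading coefficient, and
$$\deg\operatorname{tr}\big((\operatorname{adj}(A)A_\beta)^2\big)<2|\beta|+2\deg\det A\qquad(1\le|\beta|\le D-2).\qquad\square$$

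### 2.6.5 Results on the Asymptotic Minimizer

**Proof of Theorem 9.** Let $\lambda\ge c\,\sigma^{p-d-2}$ be the least eigenvalue of $H(0;\sigma)$. Put $G=G_{\lfloor d\rfloor+2}$ in case (a), and $G=G_2$ in case (b). The expression displayed in (b) is the unique stationary point of $G_2$.

On each fixed ball, the gradient and the Hessian of $g-G$ are $o(\lambda)$. In case (a), they are $O(\sigma^{p-\lfloor d\rfloor-3})$ by (2.1). In case (b), Corollary 4(d) gives $H(x;\sigma)-H(0;\sigma)=o(\|H(0;\sigma)\|)=o(\lambda)$, and $\nabla(g-G)$ vanishes at the origin. By Corollary 4(d), both $g$ and $G$ then have Hessian at least $\frac\lambda2I$ on that ball for large $\sigma$.

Suppose one of the two functions has stationary points $x_\sigma\to x^*$, and call the other one $h$. For $\|x-x_\sigma\|\le1$,
$$h(x)\ge h(x_\sigma)-o(\lambda)\|x-x_\sigma\|+\tfrac\lambda4\|x-x_\sigma\|^2 .$$
The minimum of $h$ on this unit ball is therefore attained at distance $o(1)$ from $x_\sigma$. These minimizers are stationary points of $h$, and they tend to $x^*$. □

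**Proof of Corollary 10.** We have $(2\pi\sigma^2)^{n/2}A\to-(\int f)I$, so Theorem 9(b) applies. The expression there equals $I+o(1)$ times the quotient in the statement. □

### 2.6.6 Examples and Sharpness

**Proof of Proposition 11.** Put $\kappa=k(\cdot;1)$ and $t=\sigma^2+1$. The smoothing of $\partial^\alpha\kappa$ is $\partial^\alpha k(\cdot;t)$. For a homogeneous harmonic polynomial $Y$ of degree $\ell$, we use the classical identity $Y(\partial)k(x;t)=(-t)^{-\ell}Y(x)k(x;t)$.

(a) Write $\gamma=b/a$ with integers $0<a<b$. Put
$$m=2b+1-a,\qquad Y=\operatorname{Re}(x_1+ix_2)^{2b+2},\qquad\Phi=-(-\Delta)^m\kappa,$$
and let $f=\Phi+Y(\partial)\kappa$. With $z=x/\sqrt t$,
$$t^{m+2}H(x;\sigma)=\nabla^2\Phi(z)+t^{b-a}\,\nabla^2(Y\kappa)(z).$$
Fourier inversion gives $\nabla^2\Phi(0)=cI$ with $c>0$. The eigenvalues of $\nabla^2Y(z)$ are $\pm(2b+2)(2b+1)\|z\|^{2b}$. So as $z\to0$, uniformly in $t$, the least eigenvalue of $t^{m+2}H$ is
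$$c\,(1+o(1))-c'(1+o(1))\,\|x\|^{2b}t^{-a},\qquad c'>0 .$$
The largest centered ball of convexity therefore has radius asymptotic to a constant times $\sigma^{a/b}$. The same holds for positive definiteness of $H$. This proves (a).

Note that $Y(\partial)k$ is the dominant term of $g$ in the uniform norm. Changing the sign of $\Phi$ preserves that term but destroys asymptotic convexity.

(b) For $\ell\le j$, the function $\partial_t^{j-\ell}Y(\partial)k(x;t)$ is the smoothing of a polynomial times $\kappa$. Its expansion in $1/t$ starts with a nonzero multiple of $t^{-1-j}Y$. The coefficient of $t^{-1-j-i}$ is a multiple of $Y\|x\|^{2i}$.

Any linear combination $\sum_it^{-i}Q_i(x)$ of these solutions satisfies $\Delta Q_{i+1}=-2iQ_i$. The following polynomials satisfy the same recursion, with $Q_i=0$ for $i<3$:
$$Q_3=-\tfrac13,\qquad Q_4=x_1^2+x_2,\qquad Q_5=-\tfrac23x_1^4-4x_1^2x_2-x_1^2+x_2^2 .$$
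We match them one after another. The three successive discrepancies are harmonic, of degrees at most $0$, $2$ and $4$. They can therefore be removed by solutions with $j=2$, $3$ and $4$, respectively.

For the resulting $g$ we have, uniformly on each ball,
$$t^4H_{11}=2+O(t^{-1}),\qquad\det(t^4H)=4t^{-1}+O(t^{-2}),\qquad t^4\partial_2g=1+O(t^{-1}).$$
Thus $H\succ0$ and $\nabla g\neq0$ there for large $\sigma$. □

**Proof of Theorem 12(a).** Take $f=\|x\|^2+\operatorname{Re}(x_1+ix_2)^{d+2}$. Then $p=d+2$, $g=f+2\sigma^2$ and $A=2\sigma^2I$. Also $A_\beta=0$ for $1\le|\beta|<d$. The Hessian does not depend on $\sigma$, and it is indefinite for large $\|x\|$. □

For part (b) we work on $\mathbb R$ and write $S_t=e^{t\partial_x^2}$, so that $g=S_{\sigma^2/2}f$. Our Fourier convention is $\hat w(\xi)=\int w(x)e^{-ix\xi}dx$.

**Lemma 15 (A Positive Polynomial Solution).** *For each $R\ge1$ there are a constant $C\ge1$ and a polynomial $\Psi(y,s)$, even in $y$, with the following properties:*

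* *$\Psi_s=\Psi_{yy}$ and $\Psi_{yy}(0,0)>\Psi(0,0)$;*
* *$\Psi\ge1$ whenever $|y|\le2R$ or $s\le-C(1+y^2)$.*

**Proof.** Define $a_j$ by
$$\frac{\cosh(y\sqrt\zeta)}{\cosh(2R\sqrt\zeta)}=\sum_{j\ge0}a_j(y)\zeta^j .$$
Then $a_0=1$, $a_j''=a_{j-1}$, and $a_j$ is an even polynomial of degree $2j$. For a nonzero polynomial $q\ge0$, put
$$\Psi_0(y,s)=\sum_ja_j(y)\,q^{(j)}(s).$$
This polynomial solves the heat equation. For large $|s|$, its $j$-th term is $O\big(((1+y^2)/|s|)^jq(s)\big)$. Hence $\Psi_0\ge0$ for $s\le-C(1+y^2)$, if $C$ is large.

Let $\tau$ be the exit time from $(-2R,2R)$ of Brownian motion with generator $\partial_y^2$. For $|y|\le2R$ and $\zeta$ near $0$, the generating function above equals $\mathbb E_ye^{-\zeta\tau}$. By Taylor's formula,
$$\Psi_0(y,s)=\mathbb E_y\,q(s-\tau)\ge0\qquad(|y|\le2R).$$

It remains to choose $q$. Take $c>0$ with $\mathbb E_0e^{c\tau}<\infty$, and put $z=1/(1+c)$. The generating function of the Laguerre polynomials gives
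$$e^{-u}=(1-z)\sum_{j\ge0}z^jL_j(cu).$$
Let $r_N$ be the partial sums. For $u\ge0$ we have $|L_j(u)|\le e^{u/2}$ and $L_j'=-\sum_{i<j}L_i$ [17]. So $r_N\to e^{-u}$ and $r_N'\to-e^{-u}$, and both sequences are bounded by a constant times $e^{cu/2}$.

With $q(s)=r_N(-s)^2$, dominated convergence gives
$$\Psi_0(0,0)\to\mathbb E_0e^{-2\tau},\qquad\partial_s\Psi_0(0,0)\to2\,\mathbb E_0e^{-2\tau}\qquad(N\to\infty).$$
Fix $N$ for which the second quantity exceeds the first. Then $\Psi=1+\lambda\Psi_0$ has all the required properties for large $\lambda$. □

**Lemma 16 (A Late Disturbance).** *For each $R\ge1$ there is $t_R$ such that, for all large $T$, there is an even real Schwartz function $W_T$ with the following properties.*

*(i) $\hat W_T$ vanishes near $0$, and each Schwartz seminorm of $W_T$ grows at most like a power of $T$.*

*(ii) $S_tW_T(x)\ge0$ for $|x|\le R$ and $t\ge t_R$.*

*(iii) $T^{1/2}\big[(S_{T-1}W_T)''(0)-S_{T-1}W_T(0)\big]$ has a positive limit as $T\to\infty$.*

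**Proof.** Take $\Psi$ and $C$ from Lemma 15. The Appell transform [18]
$$V(x,t)=t^{-1/2}e^{-x^2/4t}\,\Psi(y,s),\qquad y=\frac{Tx}t,\qquad s=T-\frac{T^2}t,$$
solves $V_t=V_{xx}$.

Put $t_R=4CR^2$, and let $T\ge2C$, $|x|\le R$ and $t\ge t_R$. If $t\ge T/2$, then $|y|\le2R$. If $t\le T/2$, then $-s\ge T^2/(2t)\ge T$, so
$$\frac{1+y^2}{|s|}\le\frac1T+\frac{2R^2}t\le\frac1C .$$
In both cases $\Psi\ge1$, and therefore
$$V(x,t)\ge\tfrac12t^{-1/2}.\tag{2.6}$$

Let $v=V(\cdot,1)$, so that $S_tv=V(\cdot,t+1)$. This function is a fixed Gaussian times a polynomial in $x$ and $T$. Hence there is $D\ge1$ such that every Schwartz seminorm of $v$ is $O(T^D)$. Moreover,
$$\hat v(0)=\lim_{t\to\infty}\sqrt{4\pi t}\,S_tv(0)=\sqrt{4\pi}\,\Psi(0,T)\ge2 .$$
With $\rho=T^{-D-1}$, it follows that the real function $\hat v$ is at least $1$ on $[-\rho,\rho]$ for large $T$.

Let $0\le\psi\le1$ be smooth, even, supported in $[-1,1]$, and equal to $1$ near $0$. Define
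$$\hat W_T(\xi)=\big(1-\psi(\xi/\rho^3)\big)\hat v(\xi).$$
Property (i) follows. Uniformly in $t\ge0$,
$$\|S_t(W_T-v)\|_{C^2}=O(\rho^3T^D)=O(\rho^2).\tag{2.7}$$
Since $V(x,T)=T^{-1/2}e^{-x^2/4T}\Psi(x,0)$, this proves (iii), with limit $\Psi_{yy}(0,0)-\Psi(0,0)$.

For $t_R\le t\le\rho^{-3}$, property (ii) follows from (2.6) and (2.7), because $\rho^2=o(\rho^{3/2})$. For $t\ge\rho^{-3}$ we use Fourier inversion. The integrand below is nonnegative on $[-\rho,\rho]$, and from that interval we keep only $\rho/4\le|\xi|\le\rho/2$:
$$2\pi S_tW_T(x)=\int\hat W_T(\xi)\cos(x\xi)e^{-t\xi^2}d\xi\ \ge\ \frac\rho4e^{-t\rho^2/4}-O(T^D)e^{-t\rho^2}.$$
This is positive for large $T$, because $t\rho^2\ge1/\rho$. □

**Proof of Theorem 12(b).** We construct $w=f''$ as a background term plus a sequence of disturbances.

*The background.* Let $\chi\ge0$ be smooth, even, supported in $\frac12\le|\xi|\le1$, and of integral $2\pi$. Put
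$$\hat w_0(\xi)=\sum_{j\ge0}b_j2^j\chi(2^j\xi),\qquad b_j=2e^4\sup_{4^j\le t\le4^{j+1}}\omega(\sqrt{2t}).$$
Since $b_j=O(2^{-jN})$ for every $N$, the function $\hat w_0$ is smooth and vanishes to infinite order at $0$.

The function $\mu(t)=S_tw_0(0)$ is positive and decreasing, and $\mu(t)\ge2\omega(\sqrt{2t})$ for $t\ge1$. Because $\hat w_0\ge0$ and its support contains $0$, $\mu$ decays more slowly than any exponential. The probability measures proportional to $\hat w_0e^{-t\xi^2}d\xi$ therefore concentrate at $0$. Hence $S_tw_0(x)/\mu(t)\to1$ uniformly on bounded sets.

*The disturbances.* Let $\|\cdot\|_j$, $j\ge1$, be increasing norms that generate the Schwartz topology and dominate the $C^2$ norm. Let $W_{j,T}$ and $t_j$ be given by Lemma 16 with $R=j$. Choose $N_j$ such that $T^{-N_j}\|W_{j,T}\|_j\to0$, and put $w_j=T_j^{-N_j}W_{j,T_j}$. The numbers $T_j\ge j$ are chosen successively, so large that
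$$\|w_j\|_j\le2^{-j}\min\Big\{1,\ \tfrac14\mu(t_j),\ \min_{1\le i<j}T_i^{-N_i-1}\Big\},\tag{2.8}$$
$$\|S_{T_j-1}(w_0+\dots+w_{j-1})\|_{C^2}\le T_j^{-N_j-1},\tag{2.9}$$
$$(S_{T_j-1}w_j)''(0)-S_{T_j-1}w_j(0)\ge4T_j^{-N_j-1}.\tag{2.10}$$
Condition (2.9) can be met because the Fourier transform of the earlier sum vanishes to infinite order at $0$. Its evolution thus decays faster than every power of $t$. Condition (2.10) can be met by Lemma 16(iii).

By (2.8), the series $w=\sum_{j\ge0}w_j$ converges in the Schwartz space, and $\hat w$ vanishes to infinite order at $0$. So $\hat f=-\hat w/\xi^2$ defines a real Schwartz function with $f''=w$.

*Asymptotic strict convexity.* Fix $M$ and let $|x|\le M$. For $j\ge M$ we have $S_tw_j(x)\ge-2^{-j}\mu(t)/4$ for every $t\geq 0$. For $t\ge t_j$ this follows from Lemma 16(ii). For $t\le t_j$ it follows from (2.8) and the monotonicity of $\mu$. The finitely many terms with $1\le j<M$ decay exponentially in $t$, so they are $o(\mu(t))$. Therefore, for large $t=\sigma^2/2$,
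$$g''(x;\sigma)=S_tw(x)\ge\tfrac12\mu(t)\ge\omega(\sigma).$$
In particular, $A(\sigma)=\sigma^2g''(0;\sigma)\ge\omega(\sigma)$.

*Failure of the test.* At time $T_j-1$, the terms other than $w_j$ have total $C^2$ norm at most $2T_j^{-N_j-1}$, by (2.8) and (2.9). Then (2.10) gives $g''''(0;\sigma_j)\ge g''(0;\sigma_j)$ for $\sigma_j^2=2(T_j-1)$. So $B_2(\sigma_j)\ge1$ for large $j$, and (2.3) fails for $\beta=2$. □

# 3 CONCLUSION & FUTURE DIRECTIONS

We have extended the sign test of [1] to an exact criterion for nondegenerate functions of polynomial growth. For continuous semialgebraic functions, and for rapidly decaying functions with a nonzero moment, no nondegeneracy assumption is needed.

We have not classified degenerate functions outside these two classes, or functions of faster than polynomial growth. Theorem 12(b) shows that the first of these problems needs a different criterion, and the convex function $e^x$ shows the same for the second. Our results also concern only the start of the continuation path. They do not say whether that path reaches a global minimizer of $f$.
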